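# How Long to Pareto Efficiency in a Given Game?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, game by game, how many periods uncoupled dynamics need before some mixture of the profiles played is Pareto efficient and individually rational. We assume that the profiles are labeled at random, that players have polynomially many actions and know their payoffs in advance on a scale with polynomially many grades, and that each player lacks a small (inverse polynomial) random fraction of this knowledge. An explicit index of the game then gives the time, up to a factor polynomial in the number of players. One simple dynamic attains this time in every game, and so matches randomized dynamics designed for that particular game. In the same setting, a procedure that is efficient in all games can stop quickly only by giving some player one of his best payoffs, except with small probability.

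## 1 Introduction

A dynamic is *uncoupled* if no player's strategy depends on the payoff functions of the others. Conitzer and Sandholm [5] and Hart and Mansour [9] used communication complexity to bound the speed of such dynamics from below; see [4] for approximate equilibria. Babichenko [3] applied the method to efficiency. He showed that a Pareto efficient outcome is found quickly by letting one player dictate, whereas an efficient and individually rational outcome takes, in the worst case, time exponential in the number of players.

A worst-case bound does not tell us which games are slow. Nor does it help us choose among dynamics that lead to efficiency, such as those of [2] and [11], since by this standard even exhaustive search is nearly optimal. We therefore ask how long it takes *in a given game*, and whether one dynamic can be the fastest in all games at once.

A dynamic designed for a given game could simply play its solution, so we label the action profiles at random. We also assume that each player knows his payoffs in advance on a scale with finitely many grades, except at a small random set of profiles, his *blind spots*. Apart from this, competing dynamics are unrestricted. Our results in this setting are the following.

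- The time needed to reach the efficient and individually rational payoffs, or any other target, is at least an explicit index of the game divided by a polynomial (Theorem 6). Roughly, an outcome can be found quickly only if its grade is rare for some player.
- The index is attained by the *proposal dynamic*: in each round, each player proposes one new random profile of each grade (Theorem 12). With polynomially many grades and actions, and a small inverse polynomial rate of blind spots, the two bounds differ by a factor polynomial in the number of players.
- If a procedure is efficient in all games and stops within $T$ periods, then, except with small probability, some player gets one of his $T\cdot\mathrm{poly}$ best payoffs (Theorem 8). Thus some form of the dictatorship in [3] is unavoidable.
- When grades are exact payoffs, the proposal dynamic with a threshold stopping rule is also optimal, in the same sense, for *certifying* the maximum of a monotone welfare function (Theorem 12).

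Optimality on every instance was introduced by Fagin, Lotem and Naor [6], for algorithms restricted to sorted and random access to lists. Our stopping rule is their threshold rule, adapted to lotteries. Averaging over labelings follows Afshani, Barbay and Chan [1]. For unrestricted communication, Segal [13] characterized the messages that verify efficiency without error. Ghazi, Kamath and Sudan [8] determined the complexity of permutation-invariant functions of two binary strings up to a polynomial *power*. We treat search by any number of players, with blind spots, and lose only a *factor*, so the exponential rate is determined exactly.

The main step is a direct product theorem (Theorem 5). Its proof uses the conditioning scheme of Razborov [12] and Klauck's idea [10] of bounding the chance of success by planting additional solutions. Klauck obtains a bound of $2^{-\Omega(s)}$ for two parties seeking $s$ common elements. We need $n$ parties, an arbitrary surrounding game, and, for each outcome sought, a factor proportional to the time spent.

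## 2 Preliminaries

There are $n\ge2$ players, each with at least two actions. Let $A$ be the set of action profiles and $N=|A|\ge 2^n$. A game $G$ is given by its payoffs $u=(u^1,\dots,u^n):A\to\mathbb R^n$. As in [3], $F(G)$ is the convex hull of $u(A)$, and $v^i$ is the pure maxmin level of player $i$. A point of $F(G)$ is *Pareto optimal* if no point of $F(G)$ is strictly larger in every coordinate. We write $PIR(G)$ for the set of Pareto optimal points $x\ge v$.

A *target* is any set $D\subset\mathbb R^n$ that meets $F(G)$. The main example is $D=PIR(G)$. A set $R\subset A$ *supports* $D$ if the convex hull of $u(R)$ meets $D$. By Carathéodory's theorem, some subset of $R$ with at most $n+1$ elements then supports $D$ as well.

### 2.1 Dynamics

**Labels.** Fix a commonly known partition of $A$ into *blocks*. The basic case is a single block. Let $\pi$ be a uniformly random permutation of $A$ that preserves each block. The players face the game $\pi G$, which pays $u(a)$ at the profile $\pi(a)$. We call $a$ an *outcome* and $\pi(a)$ its *name*.

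**Information.** Fix a map that assigns a *grade* to each real number, for example a rounding or the identity. Before play, each player is told the grade of his own payoff at every profile, except that each entry is left blank with probability $\rho\in(0,1)$. These blind spots are independent across players and profiles.

**Play.** In each period, each player chooses an action as a function of his own table, a shared random seed $\omega$, and the history. The history $h$ lists the profiles played so far and their exact payoff vectors. Making these payoffs and all random coins public only strengthens the lower bounds. A *dynamic* is any profile of such strategies. It may be designed with $G$ in mind.

A dynamic *reaches $D$ in $G$ within $T$ periods* if the outcomes played in the first $T$ periods support $D$. Probabilities are taken over $\pi$, the blind spots and the seed.

**Remark 1** *Reaching is a weak requirement: the players need not know which mixture is good. Procedures that stop and name a solution are treated in Theorems 8 and 9. The target is held fixed under relabeling. Relabeling never changes $F(G)$. It also preserves $v$, and hence $PIR(G)$, if each player has a veto action that forces the payoff $v$ and the vetoed profiles form a block, as in the games of [3, Theorem 4].*

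### 2.2 The index

A *class* of player $i$ consists of all outcomes in one block at which his payoff has one given grade. Each outcome $a$ lies in $n$ classes, one for each player. Let $\kappa(a)$ be the size of the smallest of them.

Let $Y_\lambda\subset A$ contain each outcome $a$ independently with probability $\min\{1,\lambda/\kappa(a)\}$. The *index* of the target $D$ is
$$\Lambda(G,D)=\min\{\lambda\ge1:\ \Pr(Y_\lambda\text{ supports }D)\ge 1/2\}.$$

### 2.3 Two inequalities

Put $\varphi(p)=p\sqrt{\ln(1/p)}$ and $\varphi(0)=0$. This function is concave on $[0,1]$. The first lemma is a standard entropy estimate.

**Lemma 2** *Let $X=(X_1,\dots,X_m)$ have independent, finitely valued coordinates, and let $\psi(X)\in[0,1]$ have mean $p$. Let $I$ be a random set, independent of $X$, that contains each index with probability at most $\theta$. Then*
$$\mathbb E\big|\,\mathbb E[\psi\mid I,X_I]-p\,\big|\le\sqrt{2\theta}\,\varphi(p).$$

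**Proof.** Assume $p>0$. Let $\mu$ be the law of $X$ and let $\nu=\psi\mu/p$, so that $KL(\nu\|\mu)\le\ln(1/p)$. By the chain rule, $KL(\nu\|\mu)=\sum_g c_g$, where $c_g\ge0$ is the expected divergence from $\mu_g$ of the $\nu$-law of $X_g$ given the earlier coordinates. By convexity, conditioning on fewer coordinates can only lower this quantity. Hence $KL(\nu_I\|\mu_I)\le\sum_{g\in I}c_g$, whose mean is at most $\theta\ln(1/p)$.

The left side of the lemma equals $p\,\mathbb E\|\nu_I-\mu_I\|_1$. The inequalities of Pinsker and Jensen finish the proof. ■

The second lemma says that an observer who misses some bits of a string hardly notices a much sparser set of flips. This remains true when the strings are weighted by an arbitrary function.

**Lemma 3** *Let $\xi$ be uniform on $\{0,1\}^m$, and let $y$ be obtained by erasing each bit of $\xi$ independently with probability $\beta$. Let $\xi\oplus J$ be obtained by flipping the bits in an independent set $J$, which contains each index independently with probability $\gamma\le\beta/2$. Let $\alpha(\xi)$ and $\eta(y)$ take values in $[0,1]$, and put $f(\xi)=\mathbb E[\eta(y)\mid\xi]$ and $p=\mathbb E[\alpha(\xi)f(\xi)]$. Then*
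$$\mathbb E\big[\alpha(\xi)\,(f(\xi)-f(\xi\oplus J))_+\big]\le 8\sqrt{\gamma/\beta}\;\varphi(p).$$

**Proof.** Independently for each index $g$, extend $(\xi_g,y_g)$ to a Markov chain $\xi_g\to y_g\to\xi'_g\to y'_g$. Here $\xi'_g$ is drawn from the law of $\xi_g$ given $y_g$, and $y'_g$ is a fresh erasure of $\xi'_g$. Let $\theta=2\gamma/\beta$. Independently, place each index in one of three sets $I,U,V$, with probabilities $\theta,\frac{1-\theta}2,\frac{1-\theta}2$.

Let $(\tilde\xi,\tilde y)$ equal $(\xi',y')$ on $I$ and $(\xi,y)$ elsewhere. Given the partition, the pairs $(\xi,y)$, $(\tilde\xi,y)$ and $(\tilde\xi,\tilde y)$ all have the original law. Given $\xi$, each bit of $\tilde\xi$ differs from that of $\xi$ independently with probability $\theta\beta/2=\gamma$. So we may take $\xi\oplus J=\tilde\xi$.

Let $Z$ consist of the partition, $y_U$, $\xi_V$, and all four variables on $I$. Given $Z$, the remaining parts $\xi_U$ and $y_V$ are independent. Put
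$$\alpha_0=\mathbb E[\alpha(\xi)|Z],\quad \alpha_1=\mathbb E[\alpha(\tilde\xi)|Z],\quad \eta_0=\mathbb E[\eta(y)|Z],\quad \eta_1=\mathbb E[\eta(\tilde y)|Z].$$
Adding $\xi$ to the conditioning changes neither $\eta_0$ nor $\eta_1$. Therefore, given $(\xi,I,y_I,\xi'_I)$, the mean of $\eta_0$ is $f_I:=\mathbb E[\eta(y)\mid\xi,I,y_I]$ and the mean of $\eta_1$ is $f(\tilde\xi)$. By convexity, the quantity to be bounded is at most
$$\mathbb E[\alpha(\xi)|f(\xi)-f_I|]+\mathbb E[\alpha_0(\eta_0-\eta_1)_+],$$
and so at most
$$\mathbb E[\alpha(\xi)|f(\xi)-f_I|]+\mathbb E[\eta_0(\alpha_0-\alpha_1)_+]+\mathbb E[\alpha_1(\eta_0-\eta_1)_+].$$

*First term.* Condition on $\xi$ and apply Lemma 2 to $y\mapsto\alpha(\xi)\eta(y)$. By concavity of $\varphi$, the term is at most $\sqrt{2\theta}\,\varphi(p)$.

*Second term.* Condition on $Z_1=(V,\xi_V,y_{V^c})$, which determines $\eta_0$. The bits $\xi_g$ with $g\notin V$ are now independent. The set $I$ is independent of them and contains each such $g$ with probability $2\theta/(1+\theta)\le2\theta$. We have $\alpha_0=\mathbb E[\alpha(\xi)\mid Z_1,I,\xi_I]$, and $\alpha_1$ is the same function evaluated at $\xi'_I$. So $\alpha_0$ and $\alpha_1$ have the same law given $Z_1$. Writing $\bar\alpha$ for their conditional mean,
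$$\mathbb E[\eta_0(\alpha_0-\alpha_1)_+\mid Z_1]\le \mathbb E[\eta_0|\alpha_0-\bar\alpha|\mid Z_1]\le2\sqrt\theta\,\varphi(\eta_0\bar\alpha),$$
by Lemma 2 applied to $\eta_0\alpha(\xi)$. Since $\mathbb E[\eta_0\bar\alpha]=p$, the term is at most $2\sqrt\theta\,\varphi(p)$.

*Third term.* Condition on $Z_2=(U,y_U,\tilde\xi_{U^c})$, which determines $\alpha_1$. The variables $y_g$ with $g\notin U$ are independent erasures of $\tilde\xi_g$. Again $I$ is independent of them and has rate at most $2\theta$. We have $\eta_0=\mathbb E[\eta(y)\mid Z_2,I,y_I]$, and $\eta_1$ is the same function evaluated at $y'_I$, so the two have the same conditional law. Since $\mathbb E[\alpha_1\eta_0]=\mathbb E[\alpha(\tilde\xi)\eta(y)]=p$, the same argument gives $2\sqrt\theta\,\varphi(p)$.

Finally, $(\sqrt2+4)\sqrt{2\gamma/\beta}\le8\sqrt{\gamma/\beta}$. ■

## 3 The Results

We begin by showing that new outcomes can be planted in a game without the players noticing.

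A *cell* consists of $n+1$ distinct outcomes $w,d^1,\dots,d^n$ in one block, and a vector $z\in\mathbb R^n$ such that $z^i$ has the same grade as $u^i(d^i)$ for each $i$. To *plant* the cell, give each player $i$ his old payoff $u^i(w)$ at $d^i$, and make $z$ the payoff vector of $w$. In the table of player $i$, this just exchanges two grades.

Fix disjoint cells $1,\dots,m$. Let $J$ contain each of them independently with probability $\gamma\le\rho^2/2$, and let $G_J$ be the game with the cells in $J$ planted. Fix a dynamic and a horizon $T\ge1$. Let $P$ be the law of $(\omega,\pi,J,h)$ when the dynamic runs for $T$ periods in $\pi G$, and let $P'$ be its law when the dynamic runs in $\pi G_J$.

**Claim 4** *Let $E$ be an event determined by $(\omega,\pi,h)$, with $p=P(E)>0$. Every event $E'\subset E$, which may also depend on $J$, satisfies $P'(E')\ge P(E')-\varepsilon p$, where*
$$\varepsilon=\gamma T+\frac{8n}{\rho}\sqrt{\gamma\,\big(2T\ln N+\ln(1/p)\big)}.$$

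The error is proportional to $p$, so the claim is useful even for exponentially unlikely events.

**Proof.** At most $H=N^{2T}$ histories are possible under $P$. Fix one of them, $h$, and fix $\omega$.

Let $e(\pi)$ be the indicator that the payoffs recorded in $h$ are those of $\pi G$, and let $e'(\pi,J)$ be the same indicator for $\pi G_J$. Let $f^i(\pi)$ be the probability, over his blind spots in $\pi G$, that player $i$ would answer every proper prefix of $h$ with his next action in $h$. Let $\tau^i_J$ exchange $w$ and $d^i$ in every cell of $J$. The grades of player $i$ in $\pi G_J$ are his grades in $(\pi\tau_J^i)G$. Since blind spots are independent across players,
$$P(h\mid\omega,\pi,J)=e(\pi)\prod_i f^i(\pi),\qquad P'(h\mid\omega,\pi,J)=e'(\pi,J)\prod_i f^i(\pi\tau^i_J).$$
We bound the positive part of the difference, multiplied by $1_E$ and averaged over $\pi$ and $J$. For numbers in $[0,1]$, telescoping gives
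$$\Big(\prod_j x_j-\prod_j x'_j\Big)_+\le\sum_j(x_j-x'_j)_+\prod_{l\ne j}x_l ,$$
so each factor can be treated separately. Write $p_{\omega,h}=P(E\text{ and }h\mid\omega)$.

If $e=1$ and $e'=0$, then one of the $T$ outcomes played belongs to a planted cell. For fixed $\pi$ this has probability at most $\gamma T$. So the factor $e$ contributes at most $\gamma T\,p_{\omega,h}$.

For the factor $f^i$, identify sets of cells with binary strings and write $\pi=\pi_0\tau^i_\xi$, where $\pi_0$ and $\xi\in\{0,1\}^m$ are uniform and independent. Condition on $\pi_0$. Independently for each cell $g$, with probability $\rho^2$ the two names $\pi_0(w)$ and $\pi_0(d^i)$ are both blank for player $i$. His table then does not depend on $\xi_g$. His table can thus be generated from an erasure of $\xi$ at rate $\beta=\rho^2$, and so $f^i$ has the form required in Lemma 3. Also $\pi\tau_J^i=\pi_0\tau^i_{\xi\oplus J}$. Apply the lemma with
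$$\alpha=1_E\cdot e\cdot\prod_{j\ne i}f^j,$$
and average over $\pi_0$ using concavity. The contribution is at most $(8\sqrt\gamma/\rho)\,\varphi(p_{\omega,h})$.

It remains to sum over $h$ and average over $\omega$. We have $\mathbb E_\omega\sum_hp_{\omega,h}=p$, and by concavity
$$\mathbb E_\omega\sum_h\varphi(p_{\omega,h})\le H\varphi(p/H)=p\sqrt{\ln(H/p)}.\qquad■$$

Next is the direct product theorem. If the players would not notice many copies of an outcome, then they cannot single out the original.

**Theorem 5** *Suppose that after $T$ periods of any dynamic, a set $W$ of at most $n+1$ profiles is chosen as a function of $(\omega,h)$. Then for every game $G$ and every set $S$ of outcomes,*
$$P(\pi(S)\subset W)\le\prod_{a\in S}\frac{Q}{\kappa(a)},\qquad\text{where } Q=\frac{2^{12}\,n^3(n+1)^3\,T\ln N}{\rho^2}.$$

**Proof.** We may assume $|S|\le n+1$. We may remove from $S$ every outcome with $\kappa(a)\le Q$, and assume that $S$ is still nonempty. Let $E=\{\pi(S)\subset W\}$ and $p=P(E)$. Since $\kappa(a)\le N$, we may also assume $p\ge N^{-(n+1)}$.

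For each $a\in S$ we choose $m_a=\lfloor\kappa(a)/(2(n+1)^2)\rfloor$ cells with $z=u(a)$. In each, $d^i$ is taken from player $i$'s class of $a$, and $w$ from player 1's class of $a$. The cells can be made disjoint from each other and from $S$. To see this, choose them greedily, in increasing order of $\kappa(a)$. Once $a$ has been treated, the number of outcomes used, including $S$, is at most
$$(n+1)+(n+1)^2m_a\le\kappa(a),$$
while every class of $a$ has at least $\kappa(a)$ members.

Take $\gamma=\rho^2/(2^{10}n^3T\ln N)$. Since $2T\ln N+\ln(1/p)\le3nT\ln N$, Claim 4 holds with $\varepsilon\le\gamma T+\sqrt3/4<1/2$. Hence $P'(E)\ge p/2$.

Now fix $J$. Let $O_a$ consist of $a$ and the outcomes $w$ of its planted cells. The members of $O_a$ lie in one block and have the same payoff vector in $G_J$. Let $\sigma$ permute each $O_a$ uniformly and independently. Then $\pi\sigma$ has the law of $\pi$, and $(\pi\sigma)G_J=\pi G_J$. Therefore
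$$P'(E\mid J)=\Pr\big(\pi\sigma(a)\in W\text{ for all }a\in S\mid J\big)\le\prod_{a\in S}\frac{n+1}{|O_a|}.$$
The numbers $|O_a|-1$ are independent binomials with parameters $(m_a,\gamma)$, so
$$\mathbb E\frac1{|O_a|}\le\frac1{\gamma(m_a+1)}\le\frac{2(n+1)^2}{\gamma\,\kappa(a)}.$$
It follows that $p\le2\prod_{a\in S}\frac{2(n+1)^3}{\gamma\kappa(a)}\le\prod_{a\in S}\frac{Q}{\kappa(a)}$. ■

We can now prove the lower bound. Below, $c>0$ denotes a sufficiently small absolute constant.

**Theorem 6** *In the model of Section 2.1, if a dynamic reaches $D$ in $G$ within $T$ periods with probability at least $\delta>0$, then*
$$T\ge\frac{c\,\delta\rho^2}{n^7\ln N}\;\Lambda(G,D).$$

**Proof.** When $D$ is reached, use the history to choose a set $W$ of at most $n+1$ played profiles whose payoffs have a mixture in $D$. Otherwise let $W=\varnothing$. Let $\nu$ be the law of $R=\pi^{-1}(W)$ conditional on reaching $D$. Every value of $R$ supports $D$, and Theorem 5 gives, for every $S$,
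$$\nu(S\subset R)\le\prod_{a\in S}q_a,\qquad q_a=\frac{Q}{\delta\,\kappa(a)}.$$
So $\nu$ is a spread measure, in a weighted version of the sense of [7], and a standard second moment calculation applies.

Let $\lambda=2(n+1)Q/\delta$ and $p_a=\min\{1,\lambda/\kappa(a)\}$. Then $(1/p_a-1)q_a\le\frac1{2(n+1)}$ for every $a$. Put
$$X=\sum_R\nu(R)\,\frac{1\{R\subset Y_\lambda\}}{\prod_{a\in R}p_a}.$$
We have $\mathbb EX=1$. With $R,R'$ drawn independently from $\nu$,
$$\mathbb EX^2=\mathbb E\prod_{a\in R\cap R'}\frac1{p_a}=\mathbb E_R\sum_{S\subset R}\nu(S\subset R')\prod_{a\in S}\Big(\frac1{p_a}-1\Big)\le\Big(1+\frac1{2(n+1)}\Big)^{n+1}<2 .$$
By the Cauchy–Schwarz inequality, $\Pr(X>0)\ge1/2$. When $X>0$, the set $Y_\lambda$ supports $D$. Hence $\Lambda(G,D)\le\lambda$. ■

We turn to players who must know that they are done. A *procedure* is a dynamic that stops and outputs a lottery over the profiles played, both decisions being functions of the seed and the history. It has *error $\delta$* for a solution concept if, in every game, it outputs a non-solution with probability at most $\delta$. The proofs use this only for games obtained from $G$ by rearranging each player's payoffs within blocks.

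For a block $B$ with at least $k$ outcomes, let $b_k(B)$ be the vector whose $i$-th coordinate is the $k$-th largest payoff of player $i$ in $B$, counted with multiplicity. Given $T$ and $\delta\in(0,1)$, put
$$\gamma=\frac{\rho^2\delta^2}{2^{10}n^2T\ln N},\qquad m=\Big\lceil\frac{n+1}{\gamma\delta}\Big\rceil,\qquad k=(n+1)(m+1)=O\Big(\frac{n^4\,T\ln N}{\rho^2\delta^3}\Big).\tag{1}$$

**Claim 7** *Fix a set $S$ of at most $n+1$ outcomes, and at most $n+1$ blocks, each of size at least $k$. There are disjoint cells, avoiding $S$, whose planting only rearranges each player's payoffs, such that:*

*(i) $P'(E')\ge P(E')-\delta$ for every event $E'$;*

*(ii) with probability at least $1-\delta$ over $J$, each of the given blocks $B$ contains an outcome whose payoff vector in $G_J$ is at least $b_k(B)$.*

**Proof.** In each given block choose $m$ disjoint cells outside $S$, with $d^i$ among the $k$ best outcomes of player $i$ in that block, and $z^i=u^i(d^i)$. A greedy choice succeeds because $|S|+(n+1)m\le k$.

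Claim 4 with $p=1$ gives (i), since $\varepsilon=\gamma T+\delta\sqrt2/4\le\delta$. A given block has no planted cell with probability $(1-\gamma)^m\le1/(\gamma m)\le\delta/(n+1)$, which gives (ii). ■

**Theorem 8** *In the model of Section 2.1, consider a procedure with error $\delta$ for Pareto optimality, and let $k$ be as in (1). For every game $G$ and every block $B$ of size at least $k$, the probability that the procedure stops within $T$ periods and gives every player less than his $k$-th best payoff in $B$ is at most $3\delta$.*

**Proof.** Apply Claim 7 to the block $B$, with $S=\varnothing$. Let $E$ be the event that the procedure stops within $T$ periods with a payoff strictly below $b_k(B)$ in every coordinate. This event is determined by $(\omega,h)$. Let $E'$ be its intersection with the event in (ii). Under $P'$, the output on $E'$ is not Pareto optimal in $G_J$, so $P'(E')\le\delta$. Hence $P(E')\le2\delta$ and $P(E)\le3\delta$. ■

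Now fix a continuous nondecreasing *welfare function* $\Phi:\mathbb R^n\to\mathbb R$. An example is the egalitarian function $\min_i(x^i-v^i)$, whose maximizers lie in $PIR(G)$. Let $\Phi^*(G)$ be the maximum of $\Phi$ on $F(G)$, and let $D_\Phi$ be the set of maximizers.

The *depth* $K(G,\Phi)$ is the least $t\ge1$ such that $\Phi\le\Phi^*(G)$ on the convex hull of $F(G)\cup\{b_t(B):|B|\ge t\}$. It is at most $N+1$.

**Theorem 9** *In the model of Section 2.1, suppose that a procedure with error $\delta$ for maximizing $\Phi$ stops in $G$ within $T$ periods with probability at least $4\delta$. Then*
$$T\ge\frac{c\,\delta^3\rho^2}{n^7\ln N}\;\max\{\Lambda(G,D_\Phi),\,K(G,\Phi)\}.$$

**Proof.** The procedure reaches $D_\Phi$ within $T$ periods with probability at least $3\delta$, so the bound in terms of $\Lambda$ follows from Theorem 6. It remains to show that $K(G,\Phi)\le k$, with $k$ as in (1).

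Suppose not. Then some mixture of at most $n+1$ points, each of the form $u(a)$ or $b_k(B)$, has welfare above $\Phi^*(G)$. Apply Claim 7 to these outcomes and blocks. On the event in (ii), monotonicity gives $\Phi^*(G_J)>\Phi^*(G)$.

Let $E$ be the event that the procedure stops within $T$ periods with welfare at most $\Phi^*(G)$. Under $P'$, its intersection with the event in (ii) is an error. As in the previous proof, $P(E)\le3\delta$. But every output in $G$ has welfare at most $\Phi^*(G)$, so $P(E)\ge4\delta$, a contradiction. ■

## 4 Upper bound

Assume now that there are finitely many grades, and let $L$ be the number of grades times the number of blocks.

**The proposal dynamic.** Each player sorts the profiles into $L+1$ lists: one for his blind spots, and one for each combination of a block and a grade. He orders each list at random. In round $t$ he proposes the $t$-th profile of each list, if there is one. All the proposals are then played in turn.

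The players spell out their proposals simultaneously, one bit per period, so a round takes $O(L\log N)$ periods. The rule depends neither on $G$ nor on the target, and it does not use the payoffs of the other players. We call the set of outcomes proposed so far the *pool*.

**Proposition 10** *Let $0<\delta<1$ and $\lambda=\Lambda(G,D)\lceil\log_2(nL/\delta)\rceil$. Under every labeling, the pool supports $D$ after $\lceil6\lambda\rceil$ rounds with probability at least $1-2\delta-(n+1)\rho$.*

**Proof.** Let each player give each outcome an independent uniform mark in $[0,1]$, and order his lists by increasing marks. Call an outcome *early* for a player if its mark is at most $\lambda$ divided by the size of his class containing it. For each $a$, fix a player $i(a)$ whose class of $a$ has size $\kappa(a)$. The set $Y$ of outcomes $a$ that are early for $i(a)$ has the law of $Y_\lambda$.

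This set stochastically dominates the union of $\lceil\log_2(nL/\delta)\rceil$ independent copies of $Y_{\Lambda(G,D)}$. So it supports $D$ with probability at least $1-\delta$. In that case choose, as a function of the marks, a supporting set $R\subset Y$ with $|R|\le n+1$.

The number of early outcomes in a class is binomial with mean at most $\lambda$. By the Chernoff bound, it is $6\lambda$ or more with probability at most $2^{-6\lambda}\le\delta/(nL)$. There are at most $nL$ classes.

Finally, blind spots are independent of marks. So the probability that some $a\in R$ is a blind spot of $i(a)$ is at most $(n+1)\rho$. Outside these three exceptional events, every $a\in R$ is proposed by $i(a)$ within $\lceil6\lambda\rceil$ rounds. ■

For the stopping rule, assume that the payoffs lie in a known finite set and that grades are exact payoffs. After each round, each player announces which of his lists are exhausted. If every player still has an unexhausted list for the block $B$, the *ceiling* of $B$ is the vector of their highest payoffs on these lists. Otherwise $B$ has no ceiling.

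The *proposal procedure* stops when adding the ceilings to the payoff vectors of the pool does not raise the maximum of $\Phi$ over the convex hull. It outputs a best lottery over the pool. If realized payoffs are private, announcing them costs $\lceil\log_2L\rceil$ periods per proposal.

**Proposition 11** *The proposal procedure has error $n(n+1)\rho$ for maximizing $\Phi$. With $\lambda$ as in Proposition 10 for the target $D_\Phi$, it stops within $\max\{\lceil6\lambda\rceil,K(G,\Phi)\}$ rounds with probability at least $1-2\delta-(n+1)\rho$.*

**Proof.** Fix an optimal lottery on at most $n+1$ outcomes. With probability at least $1-n(n+1)\rho$, none of them is a blind spot of any player. Then, after every round, each of them is either in the pool or bounded above by the ceiling of its block. So the maximum with the ceilings is at least $\Phi^*(G)$, and the procedure can stop only with an optimal lottery.

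After $t\ge K=K(G,\Phi)$ rounds, every unexhausted list has more than $K$ members. So if $B$ has a ceiling, then $|B|\ge K$ and the ceiling is at most $b_K(B)$. The maximum with the ceilings is therefore at most $\Phi^*(G)$, and the procedure stops once the pool supports $D_\Phi$. Proposition 10 gives the probability. ■

Combining Theorem 6 with Proposition 10, and Theorem 9 with Proposition 11, gives the main result.

**Theorem 12** *Consider the model of Section 2.1 with finitely many grades, $0<\delta<1/4$ and $0<\rho\le\delta/(n(n+1))$. There is a factor*
$$M=O\Big(\frac{L\,n^7\log^2N\,\log(nL/\delta)}{\rho^2\delta^3}\Big)$$
*such that the following hold for every game $G$ and every $T$.*

*(a) For every target $D$, in particular for $PIR(G)$: if some dynamic reaches $D$ within $T$ periods with probability at least $\delta$, then the proposal dynamic reaches $D$ within $MT$ periods with probability at least $1-3\delta$.*

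*(b) Let grades be exact payoffs. For every welfare function $\Phi$, the proposal procedure has error $\delta$. If some procedure with error $\delta$ stops in $G$ within $T$ periods with probability at least $4\delta$, then the proposal procedure stops within $MT$ periods with probability at least $1-3\delta$.*

For fixed $\delta$, the factor $M$ is polynomial in $n$ whenever $L$, $\log N$ and $1/\rho$ are. Applying (a) to the targets $\{x:\Phi(x)\ge t\}$ shows that the same dynamic is optimal for every level of welfare, and hence for every degree of approximation.

## 5 Comments

**1. Reaching and knowing.** These can be exponentially far apart. As in [3], take two teams of players, a veto that gives everyone 2, and a block of $2^n$ other outcomes. Half of these pay the teams $(3,0)$. The rest pay $(0,3)$, except for one outcome $a^*$. Let grades be exact payoffs, and let $\Phi$ be egalitarian.

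If $a^*$ pays everyone $5/2$, then $\kappa(a^*)=1$ and $\Lambda(G,PIR(G))=1$, but $K(G,\Phi)\ge2^{n-1}$. The compromise is found at once and takes exponentially long to certify. If $a^*$ pays everyone 3, then $\Lambda(G,PIR(G))=2^{n-2}$. Improving the compromise makes it exponentially harder to find, because it no longer stands out for any player.

**2. The assumptions.** Theorem 12(a) fails without blind spots. In the second game above, take one player from each team. The sum of their payoffs over a set $X$ of unvetoed profiles is $3|X|$ unless $X$ contains the name of $a^*$. With $\rho=0$, binary search therefore finds $a^*$ in $O(n^2)$ periods. Theorem 6 shows that an inverse polynomial rate of blind spots defeats every shortcut of this kind.

The number of grades enters only the upper bound. If every outcome has its own grade, then $L\ge N$ and Theorem 12 says nothing.

**3. Perturbed games.** Blind spots can be traded for a perturbation of the game. Let the payoffs lie in a finite set, with exact grades, and replace each payoff, independently with probability $\rho$, by a fixed value below this set. Consider ordinary uncoupled dynamics in the randomly labeled perturbed game: each player knows his payoff function completely and observes only actions.

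Theorem 12(a) then holds for every upward closed target. Indeed, reading a blank as the low value turns such a dynamic into one of ours, and restoring payoffs can only help it reach the target. Conversely, the set $R$ in the proof of Proposition 10 is unperturbed with probability at least $1-n(n+1)\rho$.

**4. Blind search.** Suppose that every class contains at least a fraction $\mu$ of all outcomes. Then $Y_\lambda$ is dominated by a random set that contains each outcome independently with probability $\min\{1,\lambda/(\mu N)\}$. By Theorem 6, at constant success probability no dynamic beats uniformly random play by more than a factor polynomial in $\log N$, $1/\rho$ and $1/\mu$. This holds however the payoffs of different players are correlated.

**5. Approximation in binary games.** The worst-case bound in [3] for payoffs $\varepsilon$-close to $PIR(G)$ requires three actions. The binary case, in the original model of [3], has a short separate proof.

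Let $4\mid n$ and form two equal teams. Let $X$ be the set of profiles in which exactly half of each team plays 1, and let $T_1,T_2\subset X$ be closed under switching all actions. A player of team $l$ gets 2 if he plays 0. If he plays 1, he gets 3 on $T_l$ and 0 elsewhere. Thus $v^i=2$. Let $s$ be a distribution whose payoff is within $\varepsilon$ of $PIR(G)$ in every coordinate.

If $T_1\cap T_2=\varnothing$, the players' average payoff is at most $7/4$ on $X$ and at most 2 elsewhere, so $s(X)\le4\varepsilon$. Otherwise, mixing a common profile with its opposite gives everyone $5/2$. Some player must then get at least $5/2-\varepsilon$, so $s(X)\ge1/2-\varepsilon$. For $\varepsilon<1/10$ this decides disjointness on $|X|/2$ elements. By [12], that takes $\Omega(2^n/n)$ bits, even with randomization.
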